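\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand*{\QED}{\hfill\IEEEQEDopen}
\newcommand{\Tr}{^{\mathrm{T}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\nb}{\mathbf{n}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
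\newcommand{\zb}{\mathbf{z}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Vb}{\mathbf{V}}

\begin{document}

\title{A Square-Root Law for Setpoint Tracking\\ with Rarely Reporting Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how regret depends on the communication from the loads in online setpoint tracking. An aggregator dispatches $N$ loads for $T$ rounds, measures their total response in real time, and can broadcast freely. Each load reports once every $\tau$ rounds on average. The loss is the squared tracking error, and the setpoints and responses are bounded and fixed in advance but otherwise arbitrary. For fixed $N\ge4$ and all $1\le\tau\le T$, we prove that the minimax regret is $\sqrt{\tau}$ up to logarithmic factors, whether reports are scheduled, polled or event-triggered. For polled reports and $N^2\le\tau\le T/N^3$, it is $N\sqrt{\tau}$ up to logarithmic factors. Our protocols send two running sums per report, while our lower bounds allow reports of unlimited size. Bernoulli feedback with the same number of reports has regret at least of order $\min\{\tau,\sqrt{T}\}$.
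\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{lexible} loads can help balance the grid by following a power setpoint~\cite{callaway}. The aggregator that runs such a demand response (DR) program has two sources of information. A meter at the substation gives the total response immediately. The meters of the loads give individual responses, but they share a slow network and can be read only occasionally. In this work, we ask how well the aggregator can track with a given number of individual reports.

Lesage-Landry and Taylor~\cite{source} posed setpoint tracking as an online convex optimization (OCO) problem and proposed several ways to reduce communication. One of them is Bernoulli feedback, in which the loads reveal their responses in randomly selected rounds. They bounded the regret of each scheme from above. This leaves open the design question behind their work: what is the best use of a limited uplink, and what regret does it give?

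The two extremes are understood. For a fixed number of loads, the regret is logarithmic in the horizon $T$ if all loads report in all rounds, and it is about $\sqrt T$ if they never report. Now let each load report once every $\tau$ rounds. The usual methods for sampled or delayed feedback multiply the logarithmic regret by $\tau$. This suggests the rate $\min\{\tau,\sqrt T\}$, which amounts to using the better of the two sources alone.

We show that the correct rate is $\sqrt\tau$, up to logarithmic factors. The two sources together are thus polynomially better than either one. For example, let $\tau=\sqrt T$. Bernoulli feedback then has regret of order at least $\sqrt T$, whereas the same number of short reports suffices for regret about $T^{1/4}$. A load only needs to maintain two counters.

\subsection{Related work}
OCO was applied to DR pricing in~\cite{kim} and to setpoint tracking in~\cite{source}. Reference~\cite{source} obtains $O(T^{1/2})$ regret with full feedback and $O(T^{3/4})$ with bandit or partial bandit feedback. Its $O(T^{1/2})$ bound for Bernoulli feedback needs the probability of a bandit round to be $O(T^{-1/3})$. Load control from aggregate measurements and limited individual measurements has also been studied through state estimation with a dynamic load model~\cite{mathieu,vrettos}.

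The tracking loss is exp-concave, so full feedback permits $O(N\ln T)$ regret~\cite{hak}. With bandit feedback, regret of order $\sqrt T$, up to logarithms and a polynomial in the dimension, is attainable for quadratic losses~\cite{bck,suggala} and for general convex losses~\cite{fokkema,bakhtiari}. Curvature does not improve this rate in general~\cite{shamir}. When full feedback is delayed by $\tau$ rounds, the known logarithmic bounds grow linearly with $\tau$~\cite{weinberger,joulani,qiu}. Reference~\cite{saad} obtains constant regret with limited expert advice, using an additional observation in every round. Regret under communication constraints is studied in~\cite{kanade,hoeven}, in models where one site sees the whole loss vector or gradient of a round. Here each load sees one coordinate. We know of no earlier bound in which immediate bandit feedback reduces the factor $\tau$ to $\sqrt\tau$.

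Several parts of our algorithm are borrowed. We use one-point gradient estimates~\cite{flaxman}, perturbations shaped by a barrier and by accumulated curvature~\cite{ahr,hazanlevy,suggala}, and random sign sketches~\cite{ams}. Sketches were applied to online Newton methods in~\cite{luo}. Between reports, our algorithm tries to improve on a default decision at almost no risk, a goal studied under full information in~\cite{evendar,kapralov}.

\subsection{Contributions}
Our model is that of~\cite{source} without the mean and sparsity regularizers. The data are bounded and fixed in advance, loads have memory, and only communication from the loads is counted. We write $\tilde O$ and $\tilde\Omega$ to omit powers of $\ln(2NT)$. Our contributions are as follows.
\begin{itemize}
\item We design an algorithm in which a report consists of two counters of $O(\ln(2NT))$ bits (Section~\ref{sec:alg}).
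\item With reports on a fixed schedule of period $\tau$, we obtain regret $\tilde O(N^2\sqrt\tau)$, even if every report arrives $\tau$ rounds late (Section~\ref{sec:sched}).
\item With polled reports, we obtain regret $\tilde O(N\sqrt\tau)$ for $\tau\le T/N^3$. We prove a matching $\tilde\Omega(N\sqrt\tau)$ lower bound for $N^2\le\tau\le T/N$ (Section~\ref{sec:poll}).
\item For $4\le N\le T$, we prove that the regret is $\Omega(\sqrt{N\tau})$ even if loads decide for themselves when to report (Section~\ref{sec:event}).
\item We show that the regret is $\Omega(N\tau)$ under Bernoulli feedback with $\tau\le\sqrt{T/N}$, and under polling without the aggregate meter with $\tau\le T/N$ (Section~\ref{sec:bern}).
\end{itemize}

\section{Background}
This section defines the problem and recalls a bandit algorithm that we use as a subroutine.

\subsection{Setpoint tracking and regret}
There are $N\ge2$ loads and $T\ge2$ rounds. In round $t$, the aggregator dispatches $\mub_t\in\KK=[-1,1]^N$. The responses of the loads are $\cc_t\in\mathbb{R}^N$, the setpoint is $s_t$, and the loss function is
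\[
\ell_t(\mub)=(s_t-\cc_t\Tr\mub)^2 .
\]
We choose the unit of power so that $|s_t|\le1$ and $\norm{\cc_t}_1\le1$. The second condition says that no dispatch changes the total consumption by more than one unit. The entries $c_t(i)$ may have either sign. The sequence $(s_t,\cc_t)$ is oblivious, i.e., it does not depend on the random choices of the protocol. The regret of a protocol is
\[
R_T=\sup_{(s_t,\cc_t)_{t\le T}}\left\{\E\sum_{t=1}^T\ell_t(\mub_t)-\min_{\mub\in\KK}\sum_{t=1}^T\ell_t(\mub)\right\}.
\]
Our algorithms do not need $s_t$ before dispatching. Our lower bounds hold with the known constant setpoint $s_t=1$.

Throughout, $L=\ln(2NT)$, $\norm{\cdot}$ is the Euclidean norm, and $C,c,C_0,C_1$ are positive absolute constants. The values of $C$ and $c$ may change between statements. The notation $O(\cdot)$ hides absolute constants only.

\subsection{Reporting protocols}
After the dispatch, the aggregator observes $s_t$ and $\cc_t\Tr\mub_t$, and load $i$ observes $c_t(i)$. The aggregator may broadcast anything it knows. A \emph{report} is a message from one load to the aggregator, and loads have no other means of communication. Let $\tau\in\{1,\ldots,T\}$. A protocol has \emph{reporting interval} $\tau$ if, on every sequence, the expected total number of reports is at most $NT/\tau$. We consider three increasingly general classes.
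\begin{itemize}
\item \emph{Scheduled:} all loads report at the end of rounds $\tau,2\tau,\ldots$.
\item \emph{Polled:} the aggregator decides which load reports and when, using all that it has observed.
\item \emph{Event-triggered:} in addition, a load may report on its own initiative. Silence is free and may carry information.
\end{itemize}
Our lower bounds place no limit on the size of a report. Since a report takes at least one bit, they also apply to protocols that send $NT/\tau$ bits.

\subsection{A bandit fallback}
Consider a bandit problem with a finite action set $\mathcal A\subset\mathbb{R}^d$ and linear losses in $[-1,1]$. Exponential weights with John's exploration has expected regret $O(\sqrt{nd\ln|\mathcal A|})$ on any oblivious sequence of length $n$~\cite{bck}. The loss $\ell_t/4$ is linear in the monomials of $\mub$ of degree at most two, of which there are at most $3N^2$. We apply the result to a grid in $\KK$ of mesh $1/T$ and use the doubling trick. This gives an algorithm that uses no reports and whose expected regret after $n$ rounds is at most
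\begin{equation}
C_1\sqrt{N^3Ln}\qquad\text{for every }n\le T. \label{eq:fallback}
\end{equation}
We call this algorithm the \emph{fallback}.

\section{Setpoint tracking with counters}
\label{sec:alg}
Our algorithm, Counter-Aided Tracking (\texttt{CAT}), works in epochs of at most $h$ rounds. Each load reports once per epoch. Epoch $j$ has a center $\xx_j$ and a shape matrix $\Sig_j$, given by
\begin{equation}
\xx_j=\argmin_{\xx\in(-1,1)^N}\Phi_{j-1}(\xx),\qquad \Sig_j=\left(\nabla^2\Phi_{j-1}(\xx_j)\right)^{-1}. \label{eq:center}
\end{equation}
The initial potential is the barrier
\[
\Phi_0(\xx)=\sum_{i=1}^N\big(-\ln(1-|x(i)|)-|x(i)|\big),
\]
whose Hessian is diagonal with entries $(1-|x(i)|)^{-2}$.

During the epoch, load $i$ accumulates two weighted sums $u_j(i)$ and $z_j(i)$ of its own responses. The weights are broadcast and are the same for all loads. From the reports, the aggregator forms
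\begin{equation}
f_j(\xx)=2\ub_j\Tr(\xx-\xx_j)+\big(\zb_j\Tr(\xx-\xx_j)\big)^2,\qquad \Phi_j=\Phi_{j-1}+\gamma f_j . \label{eq:surrogate}
\end{equation}
Up to rounding, $f_j(\xx)$ is an unbiased estimate of the sum of $\ell_t(\xx)-\ell_t(\xx_j)$ over the epoch.

Suppose that we simply dispatched $\xx_j$ throughout the epoch. The regret would then contain a term of order $\gamma\norm{\Gb}^2$, where $\Gb$ is the sum of the gradients of the epoch in the local norm. This term can be quadratic in $h$, and it causes the usual factor $\tau$. We cancel it with the aggregate meter. The aggregator moves away from the center by an amount that is \emph{linear} in a running sum of one-point gradient estimates. This gains a multiple of $\eta\norm{\Gb}^2$ in expectation, even when $\Gb$ is far too small to be detected. By linearity, the estimation noise costs only through the curvature of the losses. The noisy sum is discarded at the end of the epoch, so the noise does not build up over the horizon.

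The linear rule is valid only while the gradient sum and the new curvature are moderate. Two statistics, $\hat P_t$ and $\hat Q_t$, monitor these quantities and can end the epoch with an \emph{alarm}. One epoch is shown in Figure~\ref{alg:cat}.

\begin{figure}[!t]
\fbox{
\begin{minipage}[b]{0.94\columnwidth}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} Given $h$ and $\nu$, set $\eta=1/(1600\nu)$, $\gamma=\eta/144$ and $\kappa=(2\ln(24N))^{-1/2}$.
\STATE \textbf{Initialization:} Compute $\xx=\xx_j$ and $\Sig=\Sig_j$ from~\eqref{eq:center}. Set $\wb_1=\ub_j=\zb_j=\mathbf 0$ and $\hat P_0=\hat Q_0=0$.
\FOR{$t=1,2,\ldots,h$, counted from the start of the epoch and stopping at the horizon,}
\STATE Draw $I_t\in\{0,1,2\}$, $\eps_t\in\{-1,1\}^N$ and $\beta_t\in\{-1,1\}$ uniformly and independently.
\STATE Set $\vb_t=\eps_t$ if both points $\xx\pm\kappa\Sig^{1/2}\eps_t$ are in $\KK$, and $\vb_t=\mathbf 0$ otherwise.
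\STATE Set $\xx_t^+=\xx+\Sig^{1/2}\wb_t$ if this point is in $\KK$, and $\xx_t^+=\xx$ otherwise.
\STATE Dispatch $\mub_t=\xx$ if $I_t=0$, \ $\mub_t=\xx+\kappa\Sig^{1/2}\vb_t$ if $I_t=1$, \ and $\mub_t=\xx_t^+$ if $I_t=2$.
\STATE Observe $y_t=\cc_t\Tr\mub_t-s_t$. Broadcast $\alpha_t=3y_t\ind{I_t=0}$ and $\beta_t$.
\STATE Each load $i$ adds $\alpha_tc_t(i)$ to $u_j(i)$ and $\beta_tc_t(i)$ to $z_j(i)$.
\STATE Update
\begin{align*}
\wb_{t+1}&=\wb_t-\eta\hat\gb_t,\qquad\text{where }\ \hat\gb_t=\tfrac{3}{2\kappa}\,y_t^2\,\ind{I_t=1}\,\vb_t,\\
\hat P_t&=\hat P_{t-1}+3y_t^2\,(\ind{I_t=0}-\ind{I_t=2}),\\
\hat Q_t&=\hat Q_{t-1}+3\kappa^{-2}y_t^2\,(\ind{I_t=1}-\ind{I_t=0}).
\end{align*}
\STATE If $\hat P_t>31\nu$ or $\hat Q_t>2\nu$, raise an alarm and leave the loop.
\ENDFOR
\STATE At its next report, load $i$ sends $u_j(i)$ and $z_j(i)$, rounded to the nearest multiples of $(2NT)^{-5}$.
\STATE Compute $\Phi_j$ from~\eqref{eq:surrogate} with the rounded values.
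\end{algorithmic}
\end{minipage}}
\caption{Epoch $j$ of \texttt{CAT}}
\label{alg:cat}
\end{figure}

The counters are at most $6T$ in absolute value, so a report has $O(L)$ bits. Both of our upper bounds follow from the next result.

\begin{proposition}[Regret bound for \texttt{CAT}]
\label{prop:cat}
There are constants $C_0$ and $C$ such that the following holds. Let $C_0L^{3/2}\sqrt h\le\nu\le T$. Run epochs of \texttt{CAT} on disjoint intervals of rounds. Assume that earlier epochs determine whether and when the next one starts, and that their reports arrive before it starts. Let $\mathcal T$ be the set of rounds in the epochs and $J$ the number of alarms. Then, for every sequence and every fixed $\mub\in\KK$,
\begin{equation}
\E\sum_{t\in\mathcal T}\big(\ell_t(\mub_t)-\ell_t(\mub)\big)\le CNL\nu-\nu\E[J]. \label{eq:master}
\end{equation}
\end{proposition}
We prove Proposition~\ref{prop:cat} in Appendix~\ref{app:cat}. The negative term is essential. We cannot prevent alarms, but each alarm earns a credit of $\nu$, which we spend on the fallback.

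\section{Limited reporting}
We now treat the three classes of protocols in turn and then compare them with Bernoulli feedback.

\subsection{Scheduled reports}
\label{sec:sched}
Divide the horizon into blocks of $\tau$ rounds and start an epoch with $h=\tau$ at the beginning of each block. After an alarm, the loads freeze their counters and the fallback handles the rest of the block. A single instance of the fallback is used. It is paused and resumed as needed.

\begin{theorem}[Regret bound for scheduled reports]
\label{thm:sched}
For every $1\le\tau\le T$, there is a scheduled protocol with reports of $O(L)$ bits and
\[
R_T\le C\left(N^2L+NL^{5/2}\right)\sqrt\tau .
\]
The same holds if every report arrives $\tau$ rounds after it is sent.
\end{theorem}
The proof is in Appendix~\ref{app:upper}. The second statement also covers online least squares in which $\cc_t$ is revealed with delay $\tau$ and the residual is revealed immediately, because the learner can then compute the counters itself.

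\subsection{Polled reports}
\label{sec:poll}
With polling, the aggregator can answer an alarm at once. Set $h=4\tau$, run the epochs back to back, and poll all loads after each epoch. If rounds remain after $\lfloor T/\tau\rfloor$ epochs, give them all to the fallback.

\begin{theorem}[Regret bound for polled reports]
\label{thm:poll}
For every $1\le\tau\le T/N^3$, there is a polled protocol in which each load sends at most $T/\tau$ reports of $O(L)$ bits and
\[
R_T\le CNL^{5/2}\sqrt\tau .
\]
\end{theorem}
The proof is in Appendix~\ref{app:upper}. The dependence on both $N$ and $\tau$ is optimal once $\tau\ge N^2$.

\begin{theorem}[Lower bound for polled reports]
\label{thm:polllow}
Let $N^2\le\tau\le T/N$. Every polled protocol with reporting interval $\tau$ has
\[
R_T\ge\frac{cN\sqrt\tau}{\min\{N,\ln\tau\}^2}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:polllow}. Half of the loads in the construction are idle except possibly during one block of about $\tau$ rounds, in which they respond about $\sqrt\tau$ times. The other half hide these responses from the aggregate meter. Their noise is arranged so that the complete histories of any half of them uncover only a few rounds of a block.

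Theorems~\ref{thm:poll} and~\ref{thm:polllow} show that the minimax regret of polled protocols is $N\sqrt\tau$, up to logarithmic factors, for $N^2\le\tau\le T/N^3$. In this range, sending entire histories gains at most logarithmic factors over sending two counters.

\texttt{CAT} requires one convex minimization per epoch and matrix operations, whereas our fallback takes exponential time in $N$. The fallback can be replaced by the efficient algorithm of~\cite{fokkema}, whose regret after $n$ rounds is $\tilde O(N^{7/2}\sqrt n)$. The same proof then gives regret $\tilde O(N\sqrt\tau)$ for $\tau\le T/N^7$.

\subsection{Event-triggered reports}
\label{sec:event}
In the construction above, a load knows when it matters and could say so. The next result shows that allowing this does not improve the exponent of $\tau$.

\begin{theorem}[Lower bound for event-triggered reports]
\label{thm:event}
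Let $4\le N\le T$ and $1\le\tau\le T$. Every event-triggered protocol with reporting interval $\tau$ has
\[
R_T\ge c\sqrt{N\tau}.
\]
\end{theorem}
The proof, in Appendix~\ref{app:event}, splits the relevant response between two loads so that neither can recognize it. By Theorems~\ref{thm:sched} and~\ref{thm:event}, for fixed $N\ge4$ the minimax regret of all three classes is $\sqrt\tau$, up to a factor of order $\ln^{5/2}T$, for every $1\le\tau\le T$.

\subsection{Bernoulli feedback and the aggregate meter}
\label{sec:bern}
Our protocols combine memory at the loads with the aggregate meter. We now consider removing either one. Under Bernoulli feedback with reporting interval $\tau$, each round independently reveals its own vector $\cc_t$ with probability $1/\tau$. The other rounds reveal only the aggregate response. As in~\cite{source}, the aggregator may know the feedback types in advance.

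\begin{proposition}
\label{prop:bern}
(a) If $T\ge N$, every algorithm with Bernoulli feedback has $R_T\ge cN\min\{\tau,\sqrt{T/N}\}$.

(b) If $\tau\le T/N$ and $\cc_t\Tr\mub_t$ is not observed, every polled protocol with reporting interval $\tau$ has $R_T\ge cN\tau$.
\end{proposition}
The proof is in Appendix~\ref{app:bern}. To illustrate, fix $N$ and a target regret $T^a$ with $0<a<1/2$. Bernoulli feedback needs at least of the order of $T^{1-a}$ reports. Up to logarithmic factors, $T^{1-2a}$ reports suffice with counters and, for $N\ge4$, are necessary for any protocol.

\section{Conclusion}
We have characterized the tradeoff between regret and the reporting interval $\tau$ for the squared tracking error on bounded oblivious sequences. For a fixed number $N\ge4$ of loads, the regret is $\sqrt\tau$ up to logarithmic factors, and two counters read on a fixed schedule attain it. For polled reports and $N^2\le\tau\le T/N^3$, the rate is $N\sqrt\tau$. We have not determined the dependence on $N$ outside this range or for the other two classes of protocols. Our analysis also does not cover regularizers, or responses that react to past dispatches.

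\appendix

\subsection{Proof of Proposition~\ref{prop:cat}}
\label{app:cat}
Fix an epoch, condition on the earlier ones, and drop the index $j$. Let $h'\le h$ be the length that the epoch would have without alarms. For the analysis, we continue the loop up to round $h'$ regardless of alarms. Let $\sigma\le h'$ be the actual last round, which is a stopping time, and let $A$ be the indicator of an alarm. Define
\[
\bb_t=\Sig^{1/2}\cc_t,\qquad \gb_t=(\cc_t\Tr\xx-s_t)\bb_t,\qquad \Gb_t=\sum_{r\le t}\gb_r,\qquad Q_t=\sum_{r\le t}\norm{\bb_r}^2 .
\]
These quantities are deterministic because the sequence is oblivious. Let $\nb_i$ be the $i$th column of $\Sig^{1/2}$ divided by $1-|x(i)|$. Since $\Sig^{-1}\succeq\nabla^2\Phi_0(\xx)\succeq\Ib$, we have $\norm{\nb_i}\le1$, $\norm{\bb_t}\le1$ and $\norm{\gb_t}\le2$. Both points $\xx\pm\Sig^{1/2}\wb$ are in $\KK$ if $|\nb_i\Tr\wb|\le1$ for all $i$. We take $C_0\ge1$, so that $\nu\ge1$.

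\smallskip\noindent\emph{Step 1: the estimates.}
By Hoeffding's inequality, $\Pr(\vb_t=\mathbf 0)\le2N\exp(-1/(2\kappa^2))=1/12$. Let $\Mb=\E[\vb_t\vb_t\Tr]$. For a unit vector $\ab$, we have $\E(\ab\Tr\eps_t)^4\le3$. The Cauchy--Schwarz inequality then gives $0\le1-\ab\Tr\Mb\ab\le\sqrt{3/12}$, and so
\[
\tfrac12\Ib\preceq\Mb\preceq\Ib .
\]
The law of $\vb_t$ is symmetric. Hence the vectors $\hat\gb_t$, which are independent, have means $\Mb\gb_t$, and the increment of $\hat Q_t$ has mean $\bb_t\Tr\Mb\bb_t$. Set
\begin{align*}
\eb_t&=\sum_{r\le t}(\hat\gb_r-\Mb\gb_r), & \Fb_t&=\sum_{r\le t}(3\cdot\ind{I_r=0}-1)\gb_r,\\
P_t&=\sum_{r\le t}\big(\ell_r(\xx)-\ell_r(\xx_r^+)\big), & Y_t&=\eta\sum_{r\le t}\gb_r\Tr\eb_{r-1}=\sum_{r<t}\eta(\Gb_t-\Gb_r)\Tr(\hat\gb_r-\Mb\gb_r).
\end{align*}
Then $\wb_t=-\eta(\Mb\Gb_{t-1}+\eb_{t-1})$, and $\hat P_t-P_t$ is a martingale with bounded increments.

Let $t^\circ$ be the first $t\le h'$ with $\eta\norm{\Gb_t}>1/4$, or $h'$ if there is none. This time is deterministic, and therefore
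\begin{equation}
\E[Y_{t^\circ}]=0. \label{eq:meanzero}
\end{equation}
Also, $\eta\norm{\Gb_t}\le1/4+2\eta\le1/2$ for all $t\le t^\circ$.

\smallskip\noindent\emph{Step 2: a likely event.}
Let $\EE$ be the event that, for all $t\le t^\circ$ and all $i$,
\begin{gather*}
|\nb_i\Tr\eb_t|\le\nu,\qquad|\bb_t\Tr\eb_{t-1}|\le\nu\norm{\bb_t},\qquad|Y_t|\le\nu,\\
|\hat P_t-P_t|\le\nu,\qquad\Big|\hat Q_t-\sum_{r\le t}\bb_r\Tr\Mb\bb_r\Big|\le\nu,\qquad\norm{\Fb_t}\le\nu .
\end{gather*}
After normalization, the first three conditions concern sums $\sum_r\ab_r\Tr(\hat\gb_r-\Mb\gb_r)$ with deterministic $\norm{\ab_r}\le1$. Since $|\ab_r\Tr\hat\gb_r|\le6|\ab_r\Tr\eps_r|/\kappa$, the terms are independent and centered with sub-Gaussian norm $O(1/\kappa)$, and the general Hoeffding inequality applies~\cite[Section~2.6]{vershynin}. The next two conditions concern martingales with increments $O(\kappa^{-2})$, to which Azuma's inequality applies. For the last one, we use $\E\norm{\Fb_t}\le\sqrt{8h}$ and the bounded differences inequality. We have $\kappa^{-2}=O(L)$ and $\nu\ge C_0L^{3/2}\sqrt h$. For $C_0$ large enough, a union bound over the $O(NT)$ conditions gives $\Pr(\EE)\ge1-(2NT)^{-3}$.

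The random variables whose expectations we bound below are always $O((NT)^2)$. The complement of $\EE$ thus contributes $O(1/T)$ to each expectation.

\smallskip\noindent\emph{Step 3: the gain within an epoch.}
Assume that $\EE$ holds and let $t\le t^\circ$. Then $|\nb_i\Tr\wb_t|\le1/2+\eta\nu\le1$, so $\xx_t^+=\xx+\Sig^{1/2}\wb_t$. In the same way, $|\bb_t\Tr\wb_t|\le\norm{\bb_t}$. Expanding the squares gives
\[
P_t=-\sum_{r\le t}\big(2\gb_r\Tr\wb_r+(\bb_r\Tr\wb_r)^2\big)
=\eta\Gb_t\Tr\Mb\Gb_t-\eta\sum_{r\le t}\gb_r\Tr\Mb\gb_r+2Y_t-\sum_{r\le t}(\bb_r\Tr\wb_r)^2 .
\]
Using $\norm{\gb_r}\le2\norm{\bb_r}$ and $4\eta\le1$, we obtain
\begin{equation}
\frac\eta2\norm{\Gb_t}^2-2Q_t\le P_t-2Y_t\le\eta\norm{\Gb_t}^2 . \label{eq:gain}
\end{equation}

If $t\le\min\{\sigma,t^\circ\}$, then $\hat Q_{t-1}\le2\nu$, and so $Q_t\le6\nu+1\le7\nu$. Suppose that $\sigma>t^\circ$. Then $t^\circ<h'$, so $\eta\norm{\Gb_{t^\circ}}>1/4$, and~\eqref{eq:gain} yields
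\[
\hat P_{t^\circ}\ge\frac1{32\eta}-14\nu-2\nu-\nu=33\nu .
\]
This would have raised an alarm in round $t^\circ$. We conclude that, on $\EE$,
\begin{equation}
\sigma\le t^\circ,\qquad\eta\norm{\Gb_\sigma}\le\tfrac12,\qquad Q_\sigma\le7\nu . \label{eq:range}
\end{equation}
An alarm raised by $\hat Q_\sigma$ implies $Q_\sigma\ge\nu$. By~\eqref{eq:gain}, an alarm raised by $\hat P_\sigma$ implies $\eta\norm{\Gb_\sigma}^2\ge28\nu$. Thus, on $\EE$,
\begin{equation}
\nu A\le Q_\sigma+\frac\eta{28}\norm{\Gb_\sigma}^2 . \label{eq:alarm}
\end{equation}

Given the past, $\ell_t(\mub_t)-\ell_t(\xx)$ has mean $\frac13\big(\kappa^2\bb_t\Tr\Mb\bb_t-(P_t-P_{t-1})\big)$. By optional stopping, $\kappa\le1$ and~\eqref{eq:meanzero},
\[
\E\Big[\sum_{t\le\sigma}\big(\ell_t(\mub_t)-\ell_t(\xx)\big)+\nu A\Big]\le\E\Big[\tfrac13\big(Q_\sigma-P_\sigma+2Y_{t^\circ}\big)+\nu A\Big].
\]
On $\EE$, we have $|Y_{t^\circ}-Y_\sigma|\le2\nu A$, because $\sigma<t^\circ$ requires an alarm. By~\eqref{eq:gain}, the expression inside the right-hand expectation is then at most $Q_\sigma-\frac\eta6\norm{\Gb_\sigma}^2+\frac73\nu A$. Applying~\eqref{eq:alarm} gives
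\begin{equation}
\E\Big[\sum_{t\le\sigma}\big(\ell_t(\mub_t)-\ell_t(\xx)\big)+\nu A\Big]\le\E\Big[4Q_\sigma-\frac\eta{12}\norm{\Gb_\sigma}^2\Big]+O(1/T). \label{eq:inner}
\end{equation}

\smallskip\noindent\emph{Step 4: the cost of moving the center.}
Before rounding, $\Sig^{1/2}\ub=\Gb_\sigma+\Fb_\sigma$ and $\zb=\sum_{t\le\sigma}\beta_t\cc_t$. Optional stopping gives $\E[\Fb_\sigma]=\mathbf 0$ and $\E\norm{\Fb_\sigma}^2\le8\E[Q_\sigma]$. The signs $\beta_t$ are independent of $\sigma$ and $\EE$. For any fixed $\mub'\in\KK$, it follows that
\begin{equation}
\E\sum_{t\le\sigma}\big(\ell_t(\xx)-\ell_t(\mub')\big)=-\E[f_j(\mub')]+O(1/T), \label{eq:unbiased}
\end{equation}
where the last term accounts for rounding.

Let $\Delta_j=(\min\Phi_{j-1}-\min\Phi_j)/\gamma$. We always have $\Delta_j\le4\norm{\ub}_1=O(T)$. For a sharper bound, take $\xx+\db\in(-1,1)^N$ and let $\varrho=\norm{\Sig^{-1/2}\db}$. For $\theta\in[0,1]$,
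\[
1-|x(i)+\theta d(i)|\le(1-|x(i)|)(1+\theta\varrho),
\]
which implies $\nabla^2\Phi_{j-1}(\xx+\theta\db)\succeq(1+\theta\varrho)^{-2}\Sig^{-1}$. Because $\xx$ minimizes $\Phi_{j-1}$, Taylor's formula gives $\Phi_{j-1}(\xx+\db)-\Phi_{j-1}(\xx)\ge\varrho-\ln(1+\varrho)$. Let $\lambda=2\gamma\norm{\Sig^{1/2}\ub}$. Then $\gamma f_j(\xx+\db)\ge-\lambda\varrho$, and if $\lambda\le1/2$,
\[
\gamma\Delta_j\le\sup_{\varrho\ge0}\{\lambda\varrho-\varrho+\ln(1+\varrho)\}=-\lambda-\ln(1-\lambda)\le\lambda^2 .
\]
On $\EE$, \eqref{eq:range} gives $\norm{\Sig^{1/2}\ub}\le1/(2\eta)+\nu+1\le1/\eta$, so indeed $\lambda\le1/2$. In this case, $\Delta_j\le12\gamma(\norm{\Gb_\sigma}^2+\norm{\Fb_\sigma}^2)+O(1/T)$. Since $12\gamma=\eta/12$ and $96\gamma\le1$,
\begin{equation}
\E[\Delta_j]\le\E\Big[\frac\eta{12}\norm{\Gb_\sigma}^2+Q_\sigma\Big]+O(1/T). \label{eq:outer}
\end{equation}

\smallskip\noindent\emph{Step 5: the curvature.}
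Let $\Vb_j=\Ib+2\gamma\sum_{i\le j}\zb_i\zb_i\Tr$ and $D_j=\ln\det\Vb_j-\ln\det\Vb_{j-1}\ge0$. Since $\Vb_{j-1}\preceq\Sig^{-1}$,
\[
D_j\ge\ln\big(1+2\gamma\,\zb\Tr\Sig\zb\big)\ge\ln(1+2\gamma X)-O(\gamma/T),\qquad X=\Big\lVert\sum_{t\le\sigma}\beta_t\bb_t\Big\rVert^2 .
\]
Averaged over the signs, $X$ has mean $Q_\sigma$ and $X^2$ has mean at most $3Q_\sigma^2$. By $\ln(1+y)\ge y-y^2/2$, the average of $\ln(1+2\gamma X)$ is at least $2\gamma Q_\sigma-6\gamma^2Q_\sigma^2$. On $\EE$, this is at least $\gamma Q_\sigma$ by~\eqref{eq:range}. Therefore
\begin{equation}
\E[Q_\sigma]\le\E[D_j]/\gamma+O(1/T). \label{eq:curv}
\end{equation}

\smallskip\noindent\emph{Step 6: summation.}
We combine~\eqref{eq:inner}--\eqref{eq:curv}. The terms in $\norm{\Gb_\sigma}^2$ cancel, and
\[
\E\Big[\sum_{t\le\sigma}\big(\ell_t(\mub_t)-\ell_t(\mub')\big)+\nu A\Big]\le\E\big[-f_j(\mub')-\Delta_j+5D_j/\gamma\big]+O(1/T).
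\]
We sum over the epochs, whose number is some $m\le T$. This is legitimate because earlier epochs determine whether epoch $j$ takes place. Since $\min\Phi_0=0$,
\[
\gamma\sum_{j\le m}\big(-f_j(\mub')-\Delta_j\big)=\Phi_0(\mub')-\Phi_m(\mub')+\min\Phi_m\le\Phi_0(\mub').
\]
Moreover, $\sum_jD_j=\ln\det\Vb_m=O(NL)$ because $\sum_j\norm{\zb_j}^2=O(T^2)$. Finally, take $\mub'=(1-1/T)\mub$. Then $\Phi_0(\mub')\le N\ln T$ and $\ell_t(\mub')\le\ell_t(\mub)+4/T$. As $1/\gamma=O(\nu)$, we obtain~\eqref{eq:master}. \QED

\subsection{Proofs of Theorems~\ref{thm:sched} and~\ref{thm:poll}}
\label{app:upper}
If the value of $\nu$ chosen below exceeds $T$, the claim follows from $R_T\le4T$. Otherwise, Proposition~\ref{prop:cat} applies. The epochs never use data from the rounds of the fallback. Conditionally on the random draws of the epochs, the fallback therefore faces an oblivious sequence, and~\eqref{eq:fallback} holds.

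For Theorem~\ref{thm:sched}, set $\nu=(C_0L^{3/2}+N)\sqrt\tau$. The fallback plays at most $\tau J$ rounds. Hence
\[
R_T\le CNL\nu+\sup_{J\ge0}\left\{C_1\sqrt{N^3L\tau J}-\nu J\right\}\le CNL\nu+\frac{C_1^2N^3L\tau}{4\nu},
\]
which is the stated bound. If reports arrive $\tau$ rounds late, run two independent copies of the protocol on the odd and on the even blocks, as in~\cite{weinberger}. Each copy receives its reports before its next block starts, and the two regret bounds add.

For Theorem~\ref{thm:poll}, set $\nu=(2C_0+4C_1)L^{3/2}\sqrt\tau$. Suppose that the fallback is used. Then $\lfloor T/\tau\rfloor\ge T/(2\tau)$ epochs have taken place, and at most $T/(4\tau)$ of them had the full length $4\tau$. Thus $J\ge T/(4\tau)$. Because $T/\tau\ge N^3$,
\[
\nu J\ge C_1L^{3/2}\sqrt{T\cdot T/\tau}\ge C_1\sqrt{N^3LT}.
\]
The negative term in~\eqref{eq:master} therefore covers the regret of the fallback, and $R_T\le CNL\nu$. \QED

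\subsection{A construction for the lower bounds}
\label{app:constr}
Each lower bound uses a random oblivious sequence with $s_t=1$, since $R_T$ is at least the expected regret on such a sequence. Responses that we do not specify are zero.

Fix a \emph{signal load} $j$, a value $\omega\in\{-1,0,1\}$ and a set $S$ of $k$ other loads, called \emph{noise loads}. Let $W=1/(4k)$ and $\zeta=1/(32k^2)$. We use two kinds of rounds.
\begin{itemize}
\item In an \emph{ordinary round}, the $c_t(i)$ with $i\in S$ are independent and uniform on $[0,W]$.
\item In a \emph{spike round}, they are independent and uniform on $[2\zeta,W-2\zeta]$, and $c_t(j)=\omega\zeta$.
\end{itemize}
A \emph{burst} with $\omega=\pm1$ is a block of $h$ independent rounds, each of which is a spike with probability $p\le1/2$ and is ordinary otherwise. For $\omega=0$, all rounds of the block are ordinary. We call round $t$ \emph{exposed} if $\mu_t(i)<1/2$ for some $i\in S$.

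Let $\mub^*$ equal $1$ on the noise loads and $\omega$ on the signal load. We have $\norm{\cc_t}_1\le1/2$ and $\cc_t\Tr(\mub^*-\mub_t)\ge0$, so
\[
\ell_t(\mub_t)-\ell_t(\mub^*)=\cc_t\Tr(\mub^*-\mub_t)\,\big(2-\cc_t\Tr\mub_t-\cc_t\Tr\mub^*\big)\ge\cc_t\Tr(\mub^*-\mub_t).
\]
Each noise load has mean $W/2\ge2\zeta$. Given the past, $\mub_t$, $\omega$ and the position of the burst, the expected regret of round $t$ is thus at least
\begin{equation}
\zeta\,\ind{t\text{ is exposed}}+\zeta p\,\big(1-\omega\mu_t(j)\big)\,\ind{\omega\ne0,\ t\text{ is in the burst}}. \label{eq:round}
\end{equation}
Both terms are nonnegative.

A \emph{measurement} is a linear function of one vector $\cc_t$. We call a list of measurements of a round \emph{masked} if their joint law in a spike round is at most $4$ times their joint law in an ordinary round. A sublist of a masked list is masked.

\begin{lemma}
\label{lem:mask}
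In a round that is not exposed, consider $\cc_t\Tr\mub_t$ together with any entries of $\cc_t$ other than $c_t(j)$ and one $c_t(i)$ with $i\in S$. This list is masked.
\end{lemma}
\begin{IEEEproof}
In a spike vector, set $c_t(j)$ to zero and add $\omega\zeta\mu_t(j)/\mu_t(i)$ to $c_t(i)$. The measurements do not change. The shift is at most $2\zeta$, so the new vector is uniform on a subcube of $[0,W]^S$. Its density relative to an ordinary round is at most $(1-4\zeta/W)^{-k}=(1-1/(2k))^{-k}\le2$.
\end{IEEEproof}

\begin{lemma}
\label{lem:hide}
An observer makes a bounded number of adaptive measurements of the rounds of a block, in any order, and may return to earlier rounds. Let $U$ be the number of rounds whose final list is not masked. Let $\mathbb P_0$ be the law of the transcript for ordinary rounds and $\mathbb P_\omega$ its law for a burst with a given $\omega=\pm1$. Then
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\omega)\le4p\E_0[U]+9p^2h .
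\]
\end{lemma}
\begin{IEEEproof}
Under either law, the rounds remain independent given the transcript, and each has its prior law conditioned on its own measurements. This follows by induction on the number of measurements. Hence, $\mathbb P_0$-almost surely, the likelihood ratio of $\mathbb P_\omega$ to $\mathbb P_0$ is $\prod_t\Lambda_t$, where $\Lambda_t$ is the likelihood ratio of the final list of round $t$.

Follow the ratio of the spike likelihood to the ordinary likelihood for the list of round $t$. Freeze it just before a measurement that would make the list unmasked, and let $\rho_t$ be its final value. Whether a list is masked depends on the linear functions and not on their values. Thus $\rho_t$ is the final value of a $\mathbb P_0$-martingale that starts at $1$ and stays in $[0,4]$, and $\E_0[\rho_t]=1$.

Let $U_t$ indicate that the final list is not masked. Then $\Lambda_t\ge1+p(\rho_t(1-U_t)-1)$. Since $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$,
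\[
\E_0[-\ln\Lambda_t]\le p\E_0[\rho_tU_t]+9p^2\le4p\E_0[U_t]+9p^2 .
\]
Summing over $t$ completes the proof.
\end{IEEEproof}

When we apply Lemma~\ref{lem:hide}, we give the observer the position of the block, all data outside it and all random seeds of the protocol. Their law does not depend on $\omega$.

\subsection{Proof of Theorem~\ref{thm:polllow}}
\label{app:polllow}
Take $n=\lfloor N/2\rfloor$ signal loads and $n$ noise loads, and set
\[
h=\lceil\tau/1000\rceil,\qquad p=\frac1{200\sqrt\tau},\qquad k=\min\{n,\lceil\log_2h\rceil+2\}.
\]
There are sets $S_1,\ldots,S_h$ of $k$ noise loads such that any set $V$ of at most $n/2$ noise loads contains fewer than $n$ of them, counted with multiplicity. This is immediate if $k=n$. Otherwise, draw the sets independently and uniformly. Each lies in a given $V$ with probability at most $2^{-k}\le1/(4h)$. The probability that $n$ of them do is at most $h^n(4h)^{-n}=4^{-n}$, and there are at most $2^n$ sets $V$.

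Divide the horizon into $K=\lfloor T/h\rfloor$ blocks, and note that $K\ge2n$ and $K\ge T/(2h)$. The $r$th round of every block uses the set $S_r$. Assign distinct blocks $B_1,\ldots,B_n$ to the signal loads uniformly at random. Draw $\omega_1,\ldots,\omega_n$ independently and uniformly from $\{-1,0,1\}$. Block $B_j$ is a burst of load $j$ with value $\omega_j$, and all other blocks are ordinary. Let $R$ be the expected regret against the dispatch equal to $1$ on the noise loads and $\omega_j$ on signal load $j$. We show that $R\ge n\zeta ph/3$, which implies the theorem. Suppose otherwise.

We call $B_j$ \emph{inspected} if, between its first and last dispatch, the aggregator polls load $j$ or more than $n/2$ distinct noise loads. Let $\pi_j$ be the probability of this event given $\omega_j=0$. Conditioning on $\omega_j=0$ at most triples the expectation of a nonnegative variable. Under this conditioning, the run does not depend on $B_j$, which is uniform on at least $K/2$ blocks given the other assignments. Let $M_j$ be the number of reports of load $j$ and $M$ the total number. If $h\ge2$, then $h\le\tau/500$ and
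\[
\frac1n\sum_j\pi_j\le\frac1n\sum_j\frac6K\E\Big[M_j+\frac{2M}n\Big]\le\frac{18\E[M]}{Kn}\le\frac{108h}\tau\le\frac14 ,
\]
where we used $N\le3n$. If $h=1$, no block is inspected. Similarly, by~\eqref{eq:round}, the expected number of exposed rounds in $B_j$ given $\omega_j=0$ is at most $6R/(K\zeta)\le ph$.

Consider an observer who sees the aggregate responses in $B_j$ and, at each poll, all entries of the polled load so far. It stops at the last dispatch of $B_j$, or just before the answer to a poll that would make $B_j$ inspected. It can simulate the protocol until it stops. It learns the entries of at most $n/2$ noise loads. By Lemma~\ref{lem:mask} and the choice of the sets $S_r$, the number $U$ is at most $n$ plus the number of exposed rounds. Lemma~\ref{lem:hide} bounds the divergence between $\omega_j=0$ and either sign by
\[
4p(ph+n)+9p^2h\le\frac{13}{200^2}+\frac4{200}\le\frac1{32},
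\]
because $h\le\tau$ and $n\le\sqrt\tau$. By Pinsker's inequality, the total variation distance is at most $1/8$.

For $\omega=\pm1$, the observer can compute
\[
Z_{j,\omega}=\ind{B_j\text{ is not inspected}}\cdot\frac1h\sum_{t\in B_j}\big(1-\omega\mu_t(j)\big)\in[0,2].
\]
Given $\omega_j=0$, the sum $Z_{j,1}+Z_{j,-1}$ has mean $2(1-\pi_j)$. By~\eqref{eq:round},
\begin{equation}
R\ge\frac{\zeta ph}3\sum_j\sum_{\omega=\pm1}\E[Z_{j,\omega}\mid\omega_j=\omega]\ge\frac{\zeta ph}3\sum_j\Big(2(1-\pi_j)-\frac12\Big)\ge\frac{n\zeta ph}3 . \label{eq:final}
\end{equation}
This is a contradiction. \QED

\subsection{Proof of Theorem~\ref{thm:event}}
\label{app:event}
Suppose first that $\tau<351N$. For $t\le N$, let $c_t(t)$ be a uniform random sign. Every protocol has expected loss at least $1$ in each of these rounds, and the best fixed dispatch has loss $0$ in them. Thus $R_T\ge N\ge\sqrt{N\tau/351}$.

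Now let $\tau\ge351N$. Set $n=\lfloor N/4\rfloor$, $K=\lceil1400T/\tau\rceil$, $h=\lfloor T/(nK)\rfloor\ge\tau/(702N)$ and $p=10^{-3}/\sqrt h$. We use $n$ independent phases, each with $K$ blocks of $h$ rounds and its own four loads. The groups of loads are disjoint, so the regrets of the phases add. At least half of the phases have at most $2NT/(n\tau)\le K/100$ expected reports. We show that every phase has nonnegative expected regret and that each of these phases has expected regret at least $\zeta ph/4$. This proves the theorem.

In a phase, number the loads so that load $1$ is the signal load and $S=\{3,4\}$. Then $k=2$ and $\zeta=1/128$. One uniformly chosen block $B$ is a burst, with $\omega$ uniform on $\{-1,0,1\}$, and the other blocks are ordinary. In every round we also add $\xi_t$ to $c_t(1)$ and set $c_t(2)=-\xi_t$. Given the kind of round, $\xi_t$ is independent of the rest. It is uniform on $[-1/8,1/8]$ in an ordinary round and on $[-1/16,1/16]$ in a spike round. We still have $\norm{\cc_t}_1\le1$. The new term has zero conditional mean and does not affect the loss of $\mub^*=(\omega,\omega,1,1)$. Therefore~\eqref{eq:round} remains valid, and the expected regret $R$ of the phase is nonnegative.

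In a round that is not exposed, the pair $(\cc_t\Tr\mub_t,c_t(i))$ is masked for each single load $i$. To see this, take a spike vector. If $i\ne1$, subtract $\omega\zeta$ from $c_t(1)$. If $i=1$, subtract it from $c_t(2)$. Restore the aggregate by shifting a noise load other than $i$ by at most $2\zeta$. The pair is unchanged. The new vector satisfies $c_t(1)=-c_t(2)$ and has density at most $2\cdot2$ relative to an ordinary round.

Consider a phase with at most $K/100$ expected reports, and suppose that $R<\zeta ph/4$. Define a \emph{muted run} as follows. It agrees with the real run before $B$. During $B$, all reports of the four loads are suppressed, and the run halts just before the number of exposed rounds in $B$ would exceed $100ph$. For $1\le i\le4$, let $H_i$ be the event that load $i$ is polled or tries to report during $B$ in the muted run. Let $H_0$ be the event that the run halts. The two runs agree until one of these events occurs. Given $\omega=0$, the real run is independent of $B$. Markov's inequality and~\eqref{eq:round} give
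\[
\Pr\Big(\bigcup_{i=0}^4H_i\ \Big|\ \omega=0\Big)\le\frac3{100}+\frac{3R}{100K\zeta ph}\le0.04 .
\]

Let observer $i$ see $(\cc_t\Tr\mub_t,c_t(i))$ during $B$ in the muted run. It can determine $H_i$, $H_0$ and all dispatches of this run. Since $U\le100ph$, Lemma~\ref{lem:hide} bounds its divergence by $409p^2h$, and its total variation distance is at most $0.015$. We apply this to each of the five events separately. For either sign of $\omega$, the two runs then differ during $B$ with probability at most $5(0.04+0.015)=0.275$.

Let $\bar\mu$ be the average of $\mu_t(1)$ over $B$ in the real run. Let $\bar\mu'$ be the same average in the muted run, or zero if that run halts. For $a=\pm1$,
\[
\E[1-a\bar\mu\mid\omega=a]\ge\E[1-a\bar\mu'\mid\omega=0]-2(0.015+0.275).
\]
The two right-hand sides sum to $0.84$. By~\eqref{eq:round}, $R\ge0.28\,\zeta ph$, a contradiction. \QED

\subsection{Proof of Proposition~\ref{prop:bern}}
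\label{app:bern}
(a) Use $n=\lfloor N/2\rfloor$ independent phases of $h=\lfloor T/n\rfloor$ rounds. Each has its own signal load and one noise load, so $k=1$ and the regrets of the phases add. The whole phase is a burst, with $\omega$ uniform on $\{-1,0,1\}$ and $p=\frac1{200}\min\{h^{-1/2},\tau/h\}$. Suppose that the expected regret $R$ of a phase is below $\zeta ph/3$. By Lemma~\ref{lem:mask}, a round can be unmasked only if it is exposed or gives full feedback. By~\eqref{eq:round}, $\E_0[U]\le ph+h/\tau$. Lemma~\ref{lem:hide} bounds the divergence by $13p^2h+4ph/\tau\le1/32$. The computation in~\eqref{eq:final}, with one signal load and no inspection, gives $R\ge\zeta ph/2$, a contradiction. Hence $R_T\ge n\zeta ph/3\ge cN\min\{\tau,\sqrt{T/N}\}$.

(b) Use $n$, $h$, the blocks $B_j$ and the values $\omega_j$ of Appendix~\ref{app:polllow}. Set $c_t(j)=\omega_j/2$ for $t\in B_j$, and let all other responses be zero. The regret of a round is nonnegative, and it is at least $\frac12(1-\omega_j\mu_t(j))$ if $t\in B_j$ and $\omega_j\ne0$. The bound $\frac1n\sum_j\pi_j\le1/4$ holds as before, since it did not use $\tau\ge N^2$. Without the aggregate meter, nothing that the aggregator observes up to the last dispatch of $B_j$ depends on $\omega_j$, unless $B_j$ is inspected. The computation in~\eqref{eq:final} with $\zeta p$ replaced by $1/2$ gives $R_T\ge nh/6\ge cN\tau$. \QED

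\end{document}
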